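# Decreasing Every Class Loss with One Gradient: The Role of the Confusion Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

Under class imbalance, a gradient step that lowers the total loss can raise the loss of a minority class. The standard ways to exclude this compute one gradient per class. Per-class normalization also needs a condition on the angles between these gradients, and large batches. We show that the output biases of a softmax classifier can do most of this work. They transfer loss between classes along a Markov chain, the soft confusion matrix, so only the slow modes of this chain require gradients. For any number of classes, one backward pass gives a step that decreases every class loss whenever a common descent direction exists. We bound the progress attainable with $k$ passes from below and from above, for every confusion matrix. We then prove that the worst-class loss becomes smooth once the biases are optimized out. All classes can therefore be trained along a single monotone curve, at rate $O(1/T^2)$ for linear models. Finally, we give a variant of SGD that draws each example from the class that the model has just predicted. With two examples per step, it attains the usual SGD rate on the worst-class loss and has no noise floor.

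## 1. Introduction

A classifier trained on imbalanced data often gets worse on its rare classes before it learns them. Francazi, Baity-Jesi and Lucchi (2023) named this effect the **minority initial drop (MID)**. They asked whether gradient methods can be adapted so that the loss of every class decreases.

For two classes, they proved that per-class normalized gradient descent (PCNGD) does so unless the two class gradients are opposite. Three obstacles remain. The angle condition becomes more restrictive as the number $L$ of classes grows. Each step needs $L$ gradients. With mini-batches, normalization distorts the mean direction of the step, so the MID returns and their bound has a noise floor.

Their analysis treats the class losses as arbitrary smooth functions. Our starting point is two facts that are specific to classification.

(i) The Jacobian of the class losses with respect to the output biases is $P-I$, where $P$ is the soft confusion matrix. This is the generator of a Markov chain on the classes.

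(ii) The range of this generator is the hyperplane orthogonal to the stationary distribution $\pi$. To first order, the biases can therefore redistribute loss in any way that preserves its $\pi$-weighted mean.

The rest of the network thus has to decrease only one weighted loss, and the biases can share the gain among the classes. The cost of sharing depends on how fast the chain mixes. Our contributions are the following.

- **Per-class descent with no angle condition.** One backward pass suffices to decrease every class loss. With $k$ passes, the guaranteed progress is within a factor $4(1+\tau_k)^2$ of that of steepest common descent, which uses all $L$ gradients. Here $\tau_k$ is a relaxation time that ignores $k$ slow modes.
- **A converse for every confusion matrix.** The same relaxation times limit every deterministic method. If the errors stay within $K$ well-mixed clusters of classes, the number of passes needed is of order $K$, whatever the value of $L$.
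- **The worst-class loss is smooth.** After minimizing over the biases, the maximum of the class losses is twice differentiable, and its gradient costs one backward pass. Guarantees for smooth optimization then hold for all classes at once.
- **SGD with no noise floor.** Following the model's own predictions produces the weights $\pi$ without computing them. The resulting method converges with a constant batch size.

None of our bounds involves the class sizes.

## 2. Related work

Normalizing class gradients goes back to Anand et al. (1993), and the delay of minority classes was documented by Ye et al. (2021). Bachoc et al. (2025) and Lezane et al. (2026) bound the length of the majority-dominated phase for optimizers that see only the total loss. Park et al. (2026) report that per-class normalization is unstable and costly with many classes, and normalize groups of classes instead.

For general objectives, steepest common descent (Fliege and Svaiter, 2000; Désidéri, 2012) and Nash-MTL (Navon et al., 2022) decrease all losses using all $L$ gradients. Cheaper variants work in feature space (Sener and Koltun, 2018) or learn the weights online (Liu et al., 2023). Our lower bound adapts the resisting oracle of Nemirovsky (1992); see Kornowski and Shamir (2025) for matrix games.

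Worst-class training is usually treated as a minimax problem (Sagawa et al., 2020). For convex losses, smoothing gives rate $O(1/T)$ with one weighted gradient per step (Nesterov, 2005), while the classical $O(1/T^2)$ method uses all $L$ gradients (Nesterov, 2003, Sec. 2.3). In the stochastic nonconvex case, descent–ascent reaches an $\epsilon$-stationary point with $O(\epsilon^{-8})$ samples (Lin et al., 2020), and proximal methods with $O(\epsilon^{-6})$ (Zhang et al., 2022). For class losses with bounded logits, we obtain $O(1/T^2)$ with one gradient per step, and $O(\epsilon^{-4})$ samples.

Shifting the biases to trade classes against each other is standard (Menon et al., 2021). The equation $\pi^\top P=\pi^\top$ is the prior-consistency condition behind the method of Saerens et al. (2002). Eliminating a block of variables is the idea of variable projection (Golub and Pereyra, 1973), and reducing a chain to its slow modes is classical (Meyer, 1989). To our knowledge, the consequences drawn here for per-class descent and for smoothness are new.

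## 3. Structure of the article

Sec. 4 treats full-batch training. After the setting (Sec. 4.1), it gives the descent step (Sec. 4.2), the lower bound (Sec. 4.3) and the smoothness theorem (Sec. 4.4). Sec. 5 treats SGD. The main text states the theorems informally. App. A collects basic facts, Apps. B–E contain formal statements and complete proofs, and App. F lists limitations.

## 4. Per-Class Guarantees with Full Batch

### 4.1 Setting

There are $L\ge2$ classes, each with a finite nonempty set of examples. We write $\mathbb E_l$ for the average over class $l$. The parameters are $x=(\theta,b)\in\mathbb R^m\times\mathbb R^L$, and the prediction on an input $\xi$ is $p=\operatorname{softmax}(z(\xi;\theta)+b)$. Define

$$\ell_l=-\log p_l,\qquad f_l(x)=\mathbb E_l\,\ell_l,\qquad P_{lk}(x)=\mathbb E_l\,p_k .$$

The soft confusion matrix $P$ is stochastic with positive entries. It therefore has a unique stationary distribution $\pi$, and $\pi>0$.

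**Assumption.** For every example, $z$ is $C^2$ in $\theta$, and each difference $z_k-z_l$ is $G$-Lipschitz with a $\beta$-Lipschitz gradient. We put $S=\beta+G^2>0$.

Let $J$ be the matrix with rows $\nabla_\theta f_l$. A *backward pass* returns $J^\top\lambda$ for chosen class weights $\lambda$. A *tangent pass* returns $Jv$ for a chosen $v$, by forward-mode differentiation. The logits, and hence $f$ and $P$, come from an ordinary forward pass.

Write $\operatorname{sp}(w)=\max_lw_l-\min_lw_l$. We measure a step $d=(v,w)$ by $N(d)^2=S\|v\|^2+\operatorname{sp}(w)^2$. As shown in App. A,

$$Df[d]=Jv-(I-P)w,\qquad f_l(x+d)\le f_l(x)+Df_l[d]+\tfrac12N(d)^2. \tag{1}$$

The best common slope is

$$\mu(x)=\max_{N(d)\le1}\ \min_l\ \big(-Df_l[d]\big).$$

It vanishes exactly when no direction decreases all class losses to first order. By (1), a method that knows all $L$ gradients can decrease every class loss by $\mu^2/2$. This is our benchmark.

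### 4.2 Descent with few backward passes

Let $\delta_l=1-P_{ll}$ and $\Delta=\operatorname{diag}(2\delta_l)$. Define the *error chain* $Q$ by

$$I-P=\Delta(I-Q).$$

This chain stays at $l$ with probability $1/2$. Otherwise it moves to a wrong label $k$ with probability proportional to $P_{lk}$. It records where the errors go, and is unaffected by how rare they are. For $1\le k\le L$, define the *relaxation times*

$$\tau_k=\min\big\{\|Z\|_\infty:\ \operatorname{rank}\big(I-(I-Q)Z\big)\le k\big\},$$

where $\|\cdot\|_\infty$ is the largest absolute row sum. They are nonincreasing in $k$, and $\tau_L=0$.

> **Lemma 4.1.** Suppose the rows of $Q^s$ fall into $k$ groups, each of diameter at most $1/4$ in total variation. Then $\tau_k\le2s$. In particular:
>
> (a) $\tau_1$ is always finite;
>
> (b) $\tau_1\le4$ if $L\le3$;
>
> (c) $\tau_1\le8e^B$ if $\operatorname{sp}(z+b)\le B$ on all examples.

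Part (c) covers the start of training, where the MID originates. With logits of order one, $\tau_1$ is of order one for any number of classes.

> **Theorem 4.2 (Informal).** At every $x$, using $k$ backward passes and one tangent pass, one can compute a point $x^+$ such that
> $$f_l(x^+)\le f_l(x)-\frac{\mu(x)^2}{8(1+\tau_k)^2}\qquad\text{for every class } l.$$

*Proof sketch for $k=1$.* Compute $g=J^\top\pi$ and set $v=-g$. The vector $Jv+\|g\|^2\mathbf 1$ is orthogonal to $\pi$, so it equals $(I-P)w$ for some $w$. By (1), $Df[v,w]=-\|g\|^2\mathbf 1$, so all classes improve at the same rate. The size of $w$ depends on how fast the chain mixes. If $g=0$, then $\pi^\top Df=0$, and no common descent direction exists. ∎

The full proof is in App. B. It optimizes how the gain is shared, which gives the stated constant.

### 4.3 Slow modes require gradients

The dependence on the relaxation times cannot be avoided.

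> **Theorem 4.3 (Informal).** Fix any confusion matrix $P$ and any deterministic method that makes $q\le L/2-1$ backward or tangent passes. There is a linear model with confusion matrix $P$ on which the method attains at most a fraction $6L^2/\tau_{2q+1}$ of the best common slope.

The step of Theorem 4.2 attains at least a fraction $1/(2+2\tau_k)$ with $k+1$ passes. The relaxation times therefore describe the cost of per-class descent for each $P$, up to a factor of about two in the number of passes and a factor $O(L^2)$ in the slope.

For example, take $K$ fixed clusters of at least two classes each, and let the confusion between clusters tend to zero. Then $\tau_K$ stays bounded while $\tau_{K-1}\to\infty$ (App. C). So $K+1$ passes attain a constant fraction of the best slope, and $K/2-1$ passes attain a vanishing fraction.

### 4.4 The worst-class loss is smooth

We now keep the class losses exactly equal. Define

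$$F(\theta)=\min_b\ \max_l\ f_l(\theta,b).$$

Minimizing $F$ is the same as minimizing the worst-class loss over all parameters. A maximum of smooth functions usually has kinks where several of them tie. Here all of them tie at every $\theta$, and there is no kink.

> **Theorem 4.4 (Informal).** The optimal bias $b(\theta)$ is unique up to a common shift, and $f_l(\theta,b(\theta))=F(\theta)$ for every $l$. The function $F$ is $C^2$, with
> $$\nabla F=\sum_l\pi_l\nabla_\theta f_l,\qquad \nabla^2F\preceq\big(\beta+O\big(G^2(1+\tau_1)(1+M)\big)\big)I,$$
> where $M$ is the largest loss of an example. For two classes, $\nabla^2F\preceq(\beta+G^2)I$ with no further condition.

Finding $b(\theta)$ is a convex problem in $L$ variables on the stored logits, so it needs no further pass through the network. Any optimizer applied to $F$ then gives all classes the same learning curve.

> **Corollary 4.5 (Informal).** Suppose the curvature of $F$ is bounded on the region of optimization. With one backward pass per step, and with every class loss nonincreasing, one obtains $\min_{t<T}\|\nabla F(\theta_t)\|^2=O(1/T)$. For linear models, every class loss comes within $O(1/T^2)$ of the optimal worst-class loss.

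The curvature bound is automatic for two classes, and for any $L$ when the logits are bounded. The latter includes linear models on a bounded domain.

## 5. SGD: The Predictions Choose the Next Class

We do not need to compute $\pi$ in order to sample from it. Drawing an example of class $l$, and then drawing a label from the model's prediction, is one transition of the chain $P$.

Write $\operatorname{lse}(b)=\log\sum_ke^{b_k}$. Fix step sizes $\eta,a>0$ and an integer $1\le s\le L$. The algorithm keeps a current class $l_t$ and repeats three steps.

1. Draw an example $\xi_t$ of class $l_t$, and set $\theta_{t+1}=\theta_t-\eta\nabla_\theta\ell_{l_t}(\xi_t;x_t)$.
2. Draw the next class $l_{t+1}$ from the prediction $p(\xi_t;x_t)$.
3. Draw $s$ distinct classes uniformly, and one example $\xi^j$ of each. Leave the other biases unchanged and set
$$b_{t+1,j}=b_{t,j}+\frac{aL}{s}\big(\ell_j(\xi^j;x_t)-\operatorname{lse}(b_t)\big).$$

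Step 3 needs only forward passes. It raises the bias of a class whose loss exceeds a common baseline, as in relative value iteration (Abounadi et al., 2001). With $s=1$, an iteration uses two examples and one backward pass.

> **Theorem 5.1 (Informal).** Suppose the logits $z$ are bounded and the initial class losses are equal. With suitable $\eta$ and $a$ of order $1/\sqrt T$,
> $$\frac1T\sum_{t<T}\mathbb E\Big[\|\nabla F(\theta_t)\|^2+\operatorname{sp}\big(f(x_t)\big)^2\Big]=O\Big(\frac1{\sqrt T}\Big).$$
> Over a fixed training time $\eta T$, the largest increase of any expected class loss tends to zero as $a\to0$ and $\eta/a\to0$.

This is the rate of SGD on a single smooth loss (Ghadimi and Lan, 2013). The initial condition holds, for example, when the output layer starts at zero.

The directional noise found by Francazi et al. is harmful because normalization is nonlinear in the sampled gradient. The resulting error is reduced by larger batches, and smaller steps do not remove it. Our update is linear in the sampled gradient, so smaller steps suffice.

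## 6. Discussion

The difficulty of improving all classes together has been described through the norms and angles of $L$ gradients. Our results show that its computational cost can be read from the confusion matrix, which a forward pass provides. Classes that the model confuses with each other can exchange loss cheaply through their biases. Separate gradients are needed only for clusters that the model has already learned to tell apart.

The reduction to $F$ also bears on two extensions proposed by Francazi et al., momentum and saddle points. Momentum is covered by Corollary 4.5. For saddles, Lee et al. (2019) show that gradient descent on a $C^2$ function with a $\Lambda$-Lipschitz gradient, with step size below $1/\Lambda$, converges to a strict saddle only from a null set of starting points. This applies to $F$ whenever its curvature is bounded.

It remains open to remove the factor $L^2$ from Theorem 4.3, and to find a stochastic method whose rate depends on $\tau_k$ for $k>1$.

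# Appendix

## A. Notation and basic facts

Unmarked norms are Euclidean. For a direction $d=(v,w)$, put $y=Dz[v]+w$. Differentiating $\ell_l=\operatorname{lse}(z+b)-z_l-b_l$ gives

$$D\ell_l[d]=\sum_kp_k(y_k-y_l),\qquad D^2\ell_l[d,d]=\operatorname{Var}_p(y)+\sum_kp_k\,D^2(z_k-z_l)[v,v]. \tag{2}$$

The first formula gives the identity in (1), and also

$$\|\nabla_\theta f_l\|\le G\delta_l. \tag{3}$$

Since $\operatorname{Var}_p(y)\le\operatorname{sp}(y)^2/4$, the second derivative is at most $(G\|v\|+\operatorname{sp}(w))^2/4+\beta\|v\|^2\le N(d)^2$. This gives the inequality in (1).

The stationary distribution $\nu$ of $Q$ has $\nu_l\propto\pi_l\delta_l$. The kernels of $I-P$ and $I-Q$ consist of the constant vectors.

A stochastic matrix $R$ has *overlap* $\omega>0$ if $\sum_k\min(R_{lk},R_{l'k})\ge\omega$ for all $l,l'$. Dobrushin's inequalities then state that

$$\operatorname{sp}(Ry)\le(1-\omega)\operatorname{sp}(y),\qquad \|R^\top u\|_1\le(1-\omega)\|u\|_1\quad\text{if }\mathbf 1^\top u=0. \tag{4}$$

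In particular, $\operatorname{sp}(y)\le\operatorname{sp}((I-R)y)/\omega$.

If $\operatorname{sp}(z)\le B$ on all examples, then $p_k\ge e^{-B}\operatorname{softmax}(b)_k$. In that case $P$ has overlap $e^{-B}$ for every $b$.

## B. Descent with $k$ backward passes

**Proof of Lemma 4.1.** Replace each row of $Q^s$ by a fixed row from its group. The resulting matrix $U$ has rank at most $k$, and $R=Q^s-U$ has $\|R\|_\infty\le1/2$. Set

$$Z=(I+Q+\dots+Q^{s-1})(I-R)^{-1}.$$

Then $\|Z\|_\infty\le2s$, and $I-(I-Q)Z=U(I-R)^{-1}$ has rank at most $k$.

If $Q$ has overlap $\omega$, then by (4) the rows of $Q^s$ are within $(1-\omega)^s$ of each other in total variation. Positivity of $Q$ gives (a).

For $L=2$ the rows of $Q$ coincide. For $L=3$, rows $l$ and $l'$ overlap by

$$Q_{ll'}+Q_{l'l}+\tfrac12-\max(Q_{ll'},Q_{l'l})\ge\tfrac12,$$

so $s=2$ gives (b).

In (c), every entry of $Q$ is at least $e^{-B}/(2L-2)$. The overlap is thus at least $e^{-B}/2$, and $s=\lceil3e^B\rceil\le4e^B$ suffices. ∎

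**The step.** Take any $Z$ for which $E=I-(I-Q)Z$ has rank at most $k$, and let $\tau=\|Z\|_\infty$. One may use a minimizer in the definition of $\tau_k$, or the explicit matrix above.

1. Compute $\hat J=\Delta E\Delta^{-1}J$. Since $\operatorname{rank}E\le k$, this takes $k$ backward passes.
2. Maximize $\min_l\big((I-P)w-\hat Jv\big)_l$ subject to $\sqrt S\|v\|\le1$ and $\operatorname{sp}(w)\le1+\tau$. Let $(v,w)$ be a maximizer and $\hat\mu$ the value. We may take $v$ in the row space of $\hat J$, so this is a convex problem in at most $k+L$ variables.
3. With one tangent pass, form $d=(v,\ w+Z\Delta^{-1}Jv)$.
4. Set $x^+=x+\dfrac{\hat\mu}{4(1+\tau)^2}\,d$.

> **Theorem B.1 (Formal version of Theorem 4.2).** The direction satisfies $N(d)\le2(1+\tau)$ and $-Df_l[d]\ge\hat\mu\ge\mu(x)$ for all $l$. Moreover,
> $$f_l(x^+)\le f_l(x)-\frac{\mu(x)^2}{8(1+\tau)^2}\qquad\text{for all } l.$$
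> If $\tau\le\bar\tau$ at each of $T$ successive iterates, then
> $$\min_{t<T}\mu(x_t)^2\le\frac{8(1+\bar\tau)^2\min_lf_l(x_0)}{T}.$$

*Proof.* For any $(v,w)$, the identity $(I-P)Z=\Delta(I-E)$ and (1) give

$$Df[v,\ w+Z\Delta^{-1}Jv]=\hat Jv-(I-P)w. \tag{5}$$

By (3), the entries of $\Delta^{-1}Jv$ are at most $G\|v\|/2$ in absolute value. Hence

$$\operatorname{sp}(Z\Delta^{-1}Jv)\le\tau G\|v\|\le\tau\qquad\text{whenever }\sqrt S\|v\|\le1. \tag{6}$$

Let $(v^*,w^*)$ attain $\mu(x)$. By (6), the pair $(v^*,\,w^*-Z\Delta^{-1}Jv^*)$ is feasible in step 2. By (5), its value is $\mu(x)$. Thus $\hat\mu\ge\mu(x)$.

For the computed direction, (5) gives $Df_l[d]\le-\hat\mu$, and (6) gives

$$N(d)^2\le1+(1+2\tau)^2\le4(1+\tau)^2.$$

By (1), the step $\eta d$ lowers each loss by at least $\eta\hat\mu-2\eta^2(1+\tau)^2$. At the chosen step size this equals $\hat\mu^2/(8(1+\tau)^2)$. The last claim follows by summing over $t$ and using $f_l\ge0$. ∎

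## C. Lower bound on the number of passes

> **Theorem C.1 (Formal version of Theorem 4.3).** Let $P$ be a stochastic matrix with positive entries, and let $2q+2\le L$ and $m\ge2q+3$. Consider a deterministic method that knows $P$, makes $q$ adaptive backward or tangent passes at $x=0$, and returns $d$ with $N(d)\le1$. There is a model with logits affine in $\theta$, with $G=3$, $\beta=0$, $P(0)=P$ and $\mu(0)>0$, for which
> $$\min_l\big(-Df_l[d]\big)\le\frac{6L^2}{\tau_{2q+1}}\,\mu(0).$$

*Proof.* **The slow subspace.** Put $K=2q+2$. Let $0=\sigma_1<\sigma_2\le\dots\le\sigma_L$ be the singular values of $I-Q$. Let $Y$ be the span of the first $K$ left singular vectors; it contains $\nu$.

Inverting $I-Q$ on the singular directions $K,\dots,L$ gives a matrix $Z$ with $\operatorname{rank}(I-(I-Q)Z)=K-1$ and $\|Z\|_\infty\le\sqrt L/\sigma_K$. Therefore

$$\sigma_K\le\sqrt L/\tau_{K-1}. \tag{7}$$

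**The model.** Give class $l$ one example, with logits

$$z_k=\log P_{lk}+\mathbf 1\{k=l\}(A\theta)_l,$$

where $A\in\mathbb R^{L\times m}$ is chosen below. At $x=0$ the confusion matrix is $P$, and $J=-\operatorname{diag}(\delta)A$. Thus

$$-Df_l[v,w]=\delta_ly_l,\qquad\text{where } y=Av+2(I-Q)w.$$

Let $c_l=1/\delta_l$, and fix $\varepsilon>0$ such that

$$\varepsilon\Big(\|c\|+\frac1{\min_l\pi_l\delta_l}\Big)\le\frac1{2\sqrt K}. \tag{8}$$

We will choose orthonormal $u_1,\dots,u_{q+1}\in Y\cap\nu^\perp$ and orthonormal $e_1,\dots,e_{q+2}\in\mathbb R^m$. Writing $\alpha_i=\langle e_i,v\rangle$, define

$$Av=\varepsilon\alpha_1c+\sum_{i=1}^{q+1}(\alpha_i-\alpha_{i+1})u_i.$$

Then $\|A\|\le3$, so $G=3$ is valid. The direction with $v=\sum_ie_i/(3\sqrt{q+2})$ and $w=0$ has $N=1$ and shows that

$$\mu(0)\ge\frac{\varepsilon}{3\sqrt K}. \tag{9}$$

**The adversary.** Allow the $t$-th pass to request both $A^\top\lambda_t$ and $Av_t$. Fix $u_1$ and $e_1$ at the start. On receiving request $t\le q$, choose unit vectors

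- $u_{t+1}\in Y$ orthogonal to $\nu,u_1,\dots,u_t,\lambda_1,\dots,\lambda_t$;
- $e_{t+1}$ orthogonal to $e_1,\dots,e_t,v_1,\dots,v_t$.

There are at most $2q+1<K$ constraints on $u_{t+1}$, so this is possible. All vectors chosen later are orthogonal to the request. Its answers are therefore determined by the vectors already chosen.

When the method returns $d=(v,w)$, choose $e_{q+2}$ orthogonal to the earlier $e_i$, to all $v_t$, and to $v$. The resulting $A$ is consistent with every answer, and the returned $v$ has $\alpha_{q+2}=0$.

**The returned direction.** If some $y_l\le0$, the claim holds. Otherwise, since $\nu$ is orthogonal to each $u_i$ and to the range of $I-Q$,

$$0<\min_l\delta_ly_l\le\sum_l\pi_l\delta_ly_l=\varepsilon\alpha_1. \tag{10}$$

In particular, $\|y\|\le\varepsilon\alpha_1/\min_l\pi_l\delta_l$.

Let $u=\sum_i(\alpha_i-\alpha_{i+1})u_i$. Its coefficients sum to $\alpha_1$, so $\|u\|\ge\alpha_1/\sqrt K$. Shift $w$ by a constant so that $\|w\|\le\sqrt L/2$. Projecting the identity $u=y-\varepsilon\alpha_1c-2(I-Q)w$ onto $Y$ and using (8), we obtain

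$$\frac{\alpha_1}{\sqrt K}\le\frac{\alpha_1}{2\sqrt K}+\sigma_K\sqrt L.$$

So $\alpha_1\le2\sigma_K\sqrt{KL}$. By (10), (9) and (7), the attained slope is at most

$$6K\sqrt L\,\sigma_K\,\mu(0)\le\frac{6L^2}{\tau_{K-1}}\,\mu(0).\qquad∎$$

**Clusters.** Let $Q$ tend to a block-diagonal matrix $Q_0$ with $K\ge2$ positive blocks. Lemma 4.1 shows that $\tau_K$ stays bounded. If $\tau_{K-1}$ stayed bounded along a subsequence, a limit $Z$ would satisfy $\operatorname{rank}(I-(I-Q_0)Z)\le K-1$. This is impossible because $\operatorname{rank}(I-Q_0)=L-K$.

## D. Smoothness of the worst-class loss

> **Theorem D.1 (Formal version of Theorem 4.4).** For each $\theta$, exactly one $b(\theta)$ with zero sum makes all class losses equal, and it minimizes $\max_lf_l(\theta,\cdot)$. The maps $b(\theta)$ and $F$ are $C^2$. With all quantities evaluated at $(\theta,b(\theta))$,
> $$\nabla F=J^\top\pi,\qquad \mu\le\|\nabla F\|/\sqrt S,\qquad -\beta I\preceq\nabla^2F\preceq(\beta+\chi G^2)I,$$
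> where one may take
>
> (a) $\chi=1$, if $L=2$;
>
> (b) $\chi=\frac12+8\tau_1(1+M)$, if every example has loss at most $M$;
>
> (c) $\chi=\frac12+8e^B$, if $\operatorname{sp}(z)\le B$ on all examples.

*Proof.* **Existence.** The class with the smallest bias has loss at least $\operatorname{sp}(b)-\max_\xi\operatorname{sp}(z)$. Hence $\max_lf_l$ attains its minimum over zero-sum biases.

Suppose that at a minimizer the set $A$ of worst classes is proper. Raise all biases in $A$ by the same small amount. For $l\in A$, the derivative of $f_l$ is $\sum_{k\in A}P_{lk}-1<0$, so the maximum decreases. This is a contradiction, and all losses are equal.

**Uniqueness.** Suppose $b$ and $b'$ both equalize the losses, and $b'-b$ is not constant. Recall that $\ell_l=\log\sum_ke^{z_k-z_l+b_k-b_l}$. A class maximizing $b'_l-b_l$ has strictly smaller loss at $b'$, and a class minimizing it has strictly larger loss. This is impossible.

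**Derivatives.** Consider the equation $f(\theta,b)=F\mathbf 1$ in the unknowns $(b,F)\in\mathbf 1^\perp\times\mathbb R$. Its linearization is $(w,r)\mapsto-(I-P)w-r\mathbf 1$. This map is injective: multiplying by $\pi^\top$ forces $r=0$, and then $w=0$. The implicit function theorem shows that $b(\theta)$ and $F$ are $C^2$.

Fix a unit vector $v$. Put $w=Db[v]$, $d=(v,w)$ and $g=Jv$. Differentiating once and twice gives

$$(I-P)w=g-DF[v]\,\mathbf 1,\qquad (I-P)D^2b[v,v]=D^2f[d,d]-D^2F[v,v]\,\mathbf 1. \tag{11}$$

Multiplying by $\pi^\top$ yields

$$DF[v]=\pi^\top g,\qquad D^2F[v,v]=\sum_l\pi_lD^2f_l[d,d].$$

For any direction $(v',w')$ we have $\pi^\top Df[v',w']=\langle\nabla F,v'\rangle$, which gives the bound on $\mu$. The lower bound on the Hessian follows from (2).

**Curvature.** For $L=2$, label the classes $0$ and $1$. Subtracting the two rows of the first equation in (11) gives $(\delta_0+\delta_1)(w_0-w_1)=g_0-g_1$. By (3), $\operatorname{sp}(w)\le G$. The variance in (2) is then at most $G^2$, which proves (a).

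In general, on an example of class $l$,

$$\operatorname{Var}_p(Dz[v]+w)\le\tfrac12G^2+2\sum_kp_k(w_k-w_l)^2.$$

By stationarity of $\pi$ and (11),

$$\sum_{l,k}\pi_lP_{lk}(w_k-w_l)^2=2\sum_l\pi_lw_l\,(g_l-\pi^\top g)\le2G\operatorname{sp}(w).$$

For the inequality, we centered $w$ at the midpoint of its range and used $|g_l|\le G$. Therefore

$$D^2F[v,v]\le\beta+\tfrac12G^2+4G\operatorname{sp}(w). \tag{12}$$

In case (c), $P$ has overlap $e^{-B}$, so $\operatorname{sp}(w)\le e^B\operatorname{sp}(g)\le2Ge^B$. With (12), this proves (c).

In case (b), use $1-e^{-\ell}\le\ell\le(1+\ell)(1-e^{-\ell})$. Since all class losses equal $F$, we get $\delta_k\le F\le(1+M)\delta_l$ for all $k,l$. By (3), the vector

$$h=(I-Q)w=\Delta^{-1}\big(g-(\pi^\top g)\mathbf 1\big)$$

satisfies $\|h\|_\infty\le G(1+M)$. It also satisfies $\nu^\top h=0$.

Let $Z$ attain $\tau_1$, and let $E=I-(I-Q)Z$. Since $\nu^\top E=\nu^\top$ and $E$ has rank at most one, its row space is spanned by $\nu$. Thus $Eh=0$, which means $(I-Q)Zh=h$. So $w-Zh$ is constant, and $\operatorname{sp}(w)\le2\tau_1G(1+M)$. With (12), this proves (b). ∎

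**Tightness of the upper bound.** The factor $e^B$ in (c) is needed already for $L=4$. Take two pairs of classes, one example per class, $\theta\in\mathbb R$ and $0<\varepsilon\le1/4$. An example gives logit $0$ to its partner class and $\log\varepsilon$ to each class of the other pair. It gives its own class logit $\theta$ in the first pair and $-\theta$ in the second. Here $G=1$ and $\beta=0$.

In each pair, one class has a bias no larger than its partner's. Hence

$$F(\theta)\ge\log(1+e^{|\theta|})\ge\log2+|\theta|/2.$$

Also, $F$ is even and $F(0)\le\log2+\varepsilon$. Taylor's formula gives $F''\ge1/(8\varepsilon)$ somewhere in $[0,4\varepsilon]$. On that interval one can take $e^B=e/\varepsilon$.

> **Corollary D.2 (Formal version of Corollary 4.5).** Let $x_t=(\theta_t,b(\theta_t))$.
>
> (a) Suppose $\nabla^2F\preceq\Lambda I$ on $\mathbb R^m$, and let $\theta_{t+1}=\theta_t-\nabla F(\theta_t)/\Lambda$. Every class loss decreases by at least $\|\nabla F(\theta_t)\|^2/(2\Lambda)$ at step $t$, and $\min_{t<T}\|\nabla F(\theta_t)\|^2\le2\Lambda F(\theta_0)/T$.
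>
> (b) Suppose $z$ is affine in $\theta$, and $\nabla^2F\preceq\Lambda I$ on a closed convex set $\Theta\ni\theta_0$. There is a method with one backward pass per step for which every $f_l(x_t)$ is nonincreasing and, for all $\theta^*\in\Theta$, $b^*\in\mathbb R^L$ and $T\ge1$,
> $$f_l(x_T)\le\max_kf_k(\theta^*,b^*)+\frac{2\Lambda\|\theta_0-\theta^*\|^2}{(T+1)^2}.$$

*Proof.* We have $f_l(x_t)=F(\theta_t)$ for every $l$, so (a) is the descent lemma for $F$.

In (b), $F$ is convex, being a partial minimum of a jointly convex function. We use a monotone form of the accelerated method in Tseng (2008). Let $u_0=\theta_0$ and $a_t=2/(t+2)$, and set

$$u_{t+1}=\operatorname{Proj}_\Theta\Big(u_t-\frac{\nabla F\big((1-a_t)\theta_t+a_tu_t\big)}{a_t\Lambda}\Big).$$

Let $\theta_{t+1}$ be whichever of $\theta_t$ and $(1-a_t)\theta_t+a_tu_{t+1}$ has the smaller value of $F$. Put $r_t=F(\theta_t)-F(\theta^*)$. Smoothness, convexity and the projection inequality give

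$$r_{t+1}\le(1-a_t)r_t+\tfrac12\Lambda a_t^2\big(\|u_t-\theta^*\|^2-\|u_{t+1}-\theta^*\|^2\big).$$

We may assume $r_T\ge0$, so that all earlier $r_t$ are nonnegative. Divide by $a_t^2$ and sum, using $a_0=1$ and $(1-a_t)/a_t^2\le1/a_{t-1}^2$. This gives $r_T\le\frac12\Lambda a_{T-1}^2\|\theta_0-\theta^*\|^2$. Finally, $F(\theta^*)\le\max_kf_k(\theta^*,b^*)$. ∎

## E. Convergence of the stochastic algorithm

Assume $\operatorname{sp}(z)\le B$ for all examples and all $\theta$. Let $\omega$ be a common overlap of the matrices $P(\theta,b)$ with $b\in[-B,B]^L$. One can always take $\omega=e^{-B}$.

Start from any class $l_0$, with $b_0$ equal to $b(\theta_0)$ shifted so that $\operatorname{lse}(b_0)=F(\theta_0)$. If the initial logits vanish, this is $b_0=0$. Put

$$\alpha=aL/s,\qquad\kappa=a(L/s)^2\log L.$$

> **Theorem E.1 (Formal version of Theorem 5.1).** There are constants $c\in(0,1]$ and $C$, depending only on $G,\beta,B,\omega$, with the following property. If $\alpha\le1$ and $\eta\le ca$, then
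> $$\frac1T\sum_{t<T}\mathbb E\Big[\|\nabla F(\theta_t)\|^2+\operatorname{sp}\big(f(x_t)\big)^2\Big]\le C\Big(\frac{1+F(\theta_0)}{\eta T}+\kappa\Big).$$
> Moreover, for every class $l$ and all $t\le t'$,
> $$\mathbb Ef_l(x_{t'})-\mathbb Ef_l(x_t)\le C\Big(\frac\eta a+\sqrt\kappa+\eta(t'-t)\kappa\Big).$$

The proof uses a Poisson equation for the Markov noise (Benveniste et al., 1990), a smooth seminorm for the bias error (Chen et al., 2020), and the smoothness of the moving target $b(\theta)$ (Chen, Sun and Yin, 2021).

*Proof.* Constants in $O(\cdot)$ depend only on $G,\beta,B,\omega$. We write $\mathbb E^t$ for expectation given the history up to $(x_t,l_t)$. Note that $\eta\le a\le\alpha$, and that $\eta$ and $\alpha^2$ are $O(\kappa)$.

**Step 1: the biases stay in a box.** For every example and every $j$,

$$\ell_j-\operatorname{lse}(b)+b_j=\operatorname{lse}(z+b)-\operatorname{lse}(b)-z_j\in[-B,B].$$

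Averaging over class $j$ shows that the shift of $b(\theta)$ with $\operatorname{lse}(b)=F(\theta)$ lies in $[-B,B]^L$. Each bias update is a convex combination of $b_j$ and a number in $[-B,B]$. So $b_t$ stays in this box, and each coordinate moves by at most $2B\alpha$ per step.

**Step 2: regularity.** On $\mathbb R^m\times[-B,B]^L$, use the distance $\|\theta-\theta'\|+\operatorname{sp}(b-b')$. Differentiating the softmax shows that each $f_l$, each $\nabla_\theta f_l$, and each row of $P$ in $\ell_1$ is $O(1)$-Lipschitz.

Let primes denote values at a second point. From $(\pi-\pi')^\top(I-P)=\pi'^\top(P-P')$ and (4), we get $\|\pi-\pi'\|_1\le\|P-P'\|_\infty/\omega$. Hence $\bar g(x)=J^\top\pi$ is $O(1)$-Lipschitz. By Theorem D.1, $\bar g(\theta,b(\theta))=\nabla F(\theta)$.

Let $H(x)\in\mathbb R^{L\times m}$ be the solution with first row zero of

$$(I-P)H=J-\mathbf 1\bar g^\top. \tag{13}$$

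For a unit vector $v$, (4) gives $\operatorname{sp}(Hv)\le2G/\omega$. Up to a constant vector,

$$(I-P)(H-H')v=(J-J')v+(P-P')H'v.$$

Applying (4) again, the rows $H_l$ are $O(1)$ in norm and $O(1)$-Lipschitz. Likewise, (11), (2) and (4) show that $\operatorname{sp}(Db[v])$, $\operatorname{sp}(D^2b[v,v])$ and $\|\nabla^2F\|$ are $O(1)$.

**Step 3: a smooth seminorm.** Let $r=2+2\omega^{-1}\log L$ and $|y|=\min_{u\in\mathbb R}\|y-u\mathbf 1\|_r$. Then

$$\tfrac12\operatorname{sp}(y)\le|y|\le\tfrac12e^{\omega/2}\operatorname{sp}(y),\qquad e^{\omega/2}(1-\omega)\le1-\omega/2. \tag{14}$$

For a centered random vector $\zeta$ and $r\ge2$, one has $\mathbb E\|y+\zeta\|_r^2\le\|y\|_r^2+(r-1)\mathbb E\|\zeta\|_r^2$ (Dümbgen et al., 2010). Taking the optimal shift of $y$ gives

$$\mathbb E|y+\zeta|^2\le|y|^2+O(\log L)\,\mathbb E\|\zeta\|_\infty^2. \tag{15}$$

**Step 4: descent.** Define

$$\tilde\theta_t=\theta_t-\eta H_{l_t}(x_t),\qquad y_t=b_t-b(\tilde\theta_t),\qquad\Gamma_t=\|\nabla F(\tilde\theta_t)\|.$$

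Both $\|\tilde\theta_t-\theta_t\|$ and $\|\tilde\theta_{t+1}-\tilde\theta_t\|$ are $O(\eta)$. The class $l_{t+1}$ has conditional law given by row $l_t$ of $P(x_t)$. Replacing $H(x_{t+1})$ by $H(x_t)$ changes each row by $O(\alpha)$. Thus (13) gives

$$\mathbb E^t[\tilde\theta_{t+1}-\tilde\theta_t]=-\eta\bar g(x_t)+O(\eta\alpha)=-\eta\nabla F(\tilde\theta_t)+O\big(\eta(|y_t|+\alpha)\big). \tag{16}$$

By smoothness of $F$ and Young's inequality,

$$\mathbb E^tF(\tilde\theta_{t+1})\le F(\tilde\theta_t)-\tfrac\eta2\Gamma_t^2+O\big(\eta|y_t|^2+\eta\kappa\big). \tag{17}$$

**Step 5: tracking the bias.** Let $\Phi(\theta,b)=f(\theta,b)+b$. Up to constant vectors,

$$\mathbb E^tb_{t+1}=(1-a)b_t+a\Phi(\theta_t,b_t),\qquad\Phi(\theta,b(\theta))=b(\theta).$$

The Jacobian of $\Phi$ in $b$ is $P$. Integrating (4) along a segment in the box gives

$$\operatorname{sp}\big(\Phi(\theta_t,b_t)-b(\tilde\theta_t)\big)\le(1-\omega)\operatorname{sp}(y_t)+O(\eta).$$

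By Taylor's formula, Step 2 and (16),

$$\big|\mathbb E^t[b(\tilde\theta_{t+1})-b(\tilde\theta_t)]\big|=O\big(\eta(\Gamma_t+|y_t|+\alpha)\big).$$

Combining these bounds with (14), and taking $c$ small, we obtain

$$|\mathbb E^ty_{t+1}|\le(1-a\omega/4)|y_t|+O\big(\eta(\Gamma_t+\alpha)\big).$$

The centered part of $y_{t+1}$ has sup norm $O(\alpha)$, and $\alpha^2\log L=a\kappa$. Apply (15) and the inequality $((1-\rho)u+v)^2\le(1-\rho)u^2+v^2/\rho$ with $\rho=a\omega/4$. This gives

$$\mathbb E^t|y_{t+1}|^2\le(1-a\omega/4)|y_t|^2+O\big(\eta^2\Gamma_t^2/a+a\kappa\big). \tag{18}$$

**Step 6: conclusion.** Let $V_t=F(\tilde\theta_t)+C_1(\eta/a)|y_t|^2$. First choose $C_1$ large enough that the contraction in (18) dominates the term $O(\eta|y_t|^2)$ in (17). Then choose $c$ small enough that the term $O(C_1\eta^3\Gamma_t^2/a^2)$ is at most $\eta\Gamma_t^2/4$. We get

$$\mathbb E^tV_{t+1}\le V_t-\tfrac\eta4\big(\Gamma_t^2+|y_t|^2\big)+O(\eta\kappa). \tag{19}$$

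We have $V_t\ge0$, $|y_0|=O(\eta)$ and $V_0\le F(\theta_0)+O(\eta)$. Furthermore,

$$\|\nabla F(\theta_t)\|\le\Gamma_t+O(\eta),\qquad f_l(x_t)=F(\tilde\theta_t)+O(|y_t|+\eta).$$

Summing (19) over $t<T$ proves the first claim.

Since $\Gamma_t\le G$, iterating (18) gives $\mathbb E|y_t|^2=O(\eta^2/a^2+\kappa)$ for all $t$. Also $|y_t|=O(1)$ by Step 1, so $f_l(x_t)=V_t+O(|y_t|+\eta)$. By (19), $\mathbb EV_{t'}-\mathbb EV_t\le O(\eta(t'-t)\kappa)$. These three bounds prove the second claim. ∎

## F. Limitations

- The guarantees concern the per-class training cross-entropy. We prove nothing about recall or test error, and we report no experiments.
- We assume smooth logits and freely trainable output biases. ReLU activations are not covered.
- For $L\ge4$, the rates depend on how the confusion chain mixes. The worst-case constants are exponential in the range of the logits, which App. D shows to be unavoidable for the curvature of $F$.
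- In Sec. 4 we count passes through the network and assume that the small auxiliary problems are solved exactly. The algorithm of Sec. 5 solves no such problem after initialization.
- The lower bound concerns a single step of a deterministic method. It does not rule out savings from reusing gradients across steps.
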